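# The Computational Price of Minimax Regret for Markov and Finite-State Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how closely an efficient code can approach the minimax regret of a finite-state source whose next-state function is known. For machines with $\ell$ states, the answer is an additive loss of order $\ell$. First, under the gap exponential time hypothesis, every coder running in subexponential time loses a constant per state on some binary machines, whatever the horizon $n\ge\ell^2$. For polynomial time, a loss of $\ell^{1-\epsilon}$ follows from $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ alone. Second, for every strongly connected machine and every $n$ above a constant multiple of $\ell^2$, we construct a polynomial-time Bayes mixture that loses only $O(\ell)$, whereas the Krichevsky–Trofimov code can lose $(\ell/2)\log\ell$. Finally, for ordinary binary Markov chains of order $k$ with $2^k\le n^\epsilon$, we show that it is NP-hard to decide whether the prediction probability of the Jeffreys mixture is below $n^{-1+\epsilon}$ or above $n^{-\epsilon}$.**

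***Index Terms*—Bayes code, computational complexity, finite-state source, Jeffreys prior, minimax regret, universal source coding.**

## I. Introduction

We ask whether the minimax regret of a source with memory can be attained by an algorithm whose cost is polynomial in the number of states. Under standard complexity assumptions we show that it cannot, and we find the exact order of the unavoidable loss.

The statistical side of the problem is well understood. The normalized maximum likelihood of Shtar'kov [21] is exactly minimax. For a Markov model with $\ell$ contexts and $d+1$ symbols, its regret is

$$\frac{d\ell}{2}\log\frac{n}{2\pi}+\log C_J+o(1),\tag{1}$$

where $C_J$ is the Jeffreys integral. This form is due to Rissanen [19]. It was established over all sequences by Xie and Barron [28] for memoryless sources, and by Jacquet and Szpankowski [11] and Takeuchi, Kawabata, and Barron [24] for Markov sources. The last paper shows that a modified Jeffreys mixture attains (1). More general families are treated in [23].

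Our motivation is the computational problem raised in [24]. The Jeffreys prior of a Markov model contains the stationary probabilities, which couple all the contexts. The authors therefore propose a Monte Carlo evaluation of the prediction probabilities, followed by an asymptotic formula once the counts are large. Their analysis is for a fixed model. It leaves open whether this method, or any other, remains feasible when there are many contexts.

For memoryless sources the minimax regret can be computed in linear time [14], and signed mixtures speed up the exact predictions [2]. For sources with memory, the standard efficient choice is a separate Krichevsky–Trofimov (KT) estimator [16] in each state [25], [27]. Its regret is within a constant per state of $(d/2)\sum_s\log(n_s+1)$, where $n_s$ counts the visits to $s$; see also [15]. This can be well above the minimax value, a phenomenon that Garivier [7] established for renewal processes. Computational lower bounds for prediction are known when the machine is unknown [13] or its states are hidden [9], [20]. In our setting the machine is given, the states are observed, and the maximum likelihood estimate is a table of relative frequencies. We know of no earlier computational lower bound in this setting.

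In summary, we show that 1) efficient coders for finite-state sources must lose a constant per state against the minimax regret; 2) a constant per state is achievable on every machine, by a mixture built from one convex program; and 3) even for the binary Markov model of [24], the Jeffreys prediction probability is NP-hard to approximate within a factor $n^{1/2-\epsilon}$.

## II. Preliminaries

Fix the alphabet $\mathcal X=\{0,\dots,d\}$ with $d\ge1$. Logarithms are natural unless a base is shown. Constants implied by $O(\cdot)$ and $\asymp$ depend only on $d$ unless stated otherwise. Symbols introduced in a proof section are local to that section.

A *machine* consists of a set $L$ of $\ell$ states, an initial state $s_0$, and a next-state function $\tau:L\times\mathcal X\to L$. We regard $e=(s,x)$ as an edge from $s$ to $\tau(s,x)$, and always assume that this graph is strongly connected. The Markov model of order $k$ is the case $L=\mathcal X^k$ with $\tau$ the shift.

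A source emits $x$ in state $s$ with probability $\eta_e=\eta_{x|s}$. Let $n_e=n_{x|s}$ count the uses of $e$ by $x^n$, and let $n_s=\sum_x n_{x|s}$. Define

$$\hat p(x^n)=\prod_{s,x}\Big(\frac{n_{x|s}}{n_s}\Big)^{n_{x|s}},\qquad S_n=\sum_{x^n}\hat p(x^n),\qquad \hat m_n=\frac{\hat p}{S_n}.$$

The maximum regret of a distribution $q$ on $\mathcal X^n$ is $\bar r_n(q)=\max_{x^n}\log(\hat p(x^n)/q(x^n))$. Its minimum is $\bar r_n=\log S_n$, attained by $\hat m_n$ [21]. We call

$$\Delta_n(q)=\bar r_n(q)-\bar r_n$$

the *excess* of $q$. Thus $\Delta_n(q)\le g$ means $q\ge e^{-g}\hat m_n$.

Since $\hat p(x^n)\le\sum_x\hat p(x^nx)\le(d+1)\hat p(x^n)$, we have $S_n\le S_{n+1}\le(d+1)S_n$. For the same reason, if $\Delta_n(q)\le g$ and $n'\le n$, the marginal of $q$ satisfies

$$q(x^{n'})\ge e^{-g}(d+1)^{n'-n}\,\hat m_{n'}(x^{n'}).\tag{2}$$

We use Stirling's formula in the form

$$\frac{n_s!}{\prod_x n_{x|s}!}\prod_x\Big(\frac{n_{x|s}}{n_s}\Big)^{n_{x|s}}\asymp\sqrt{\frac{n_s+1}{\prod_x(n_{x|s}+1)}}.\tag{3}$$

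Let $\mu_s=\mu_s(\boldsymbol\eta)$ be the stationary probability of $s$. As in [24], the Jeffreys prior is

$$\rho_J(\boldsymbol\eta)=\frac1{C_J}\prod_s\mu_s^{d/2}\prod_e\eta_e^{-1/2},\tag{4}$$

and $m_J$ denotes its mixture.

A *formula* is a Boolean formula in conjunctive normal form with $N$ clauses, in which every clause has three distinct variables and every variable occurs in five clauses. It is *far* if every assignment violates at least $\gamma N$ clauses. For some absolute $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from far ones [6].

The gap exponential time hypothesis (Gap-ETH) [4], [17] asserts that, for some $\gamma,c_0>0$, no randomized algorithm makes this distinction in time $e^{c_0N}$. The restriction to five occurrences is harmless, because the reductions in [18] and [6] have linear size. We fix a sufficiently small $\gamma$, and always take $N$ large.

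## III. Results

### A. Lower Bound for Efficient Coders

A *coder* with horizon $n(\ell)$ is an algorithm that receives a machine and a string $x^t$, $t<n(\ell)$, and outputs a rational probability vector $q(\cdot|x^t)$. It may use a random seed shared by all its calls. It *has excess* $g(\ell)$ if, on every sufficiently large machine, $\Delta_{n(\ell)}(q)\le g(\ell)$ with probability at least $1/2$.

*Theorem 1:* Let $d=1$, and let $n(\ell)\ge\ell^2$ be an arbitrary horizon.

1) There is an absolute constant $c>0$ such that approximating $\log C_J$ within $c\ell$ is NP-hard. The same holds for $\bar r_n$ with $n=\ell^2$.

2) Let $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no coder with excess $\ell^{1-\epsilon}$ makes its first $\ell^2$ predictions in time polynomial in $\ell$.

3) Under Gap-ETH, there is $c'>0$ such that no coder with excess $c'\ell$ makes its first $\ell^2$ predictions in time $e^{c'\ell}$.

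The proof is in Section IV. It plays the two factors of (4) against each other. The factor $\prod_s\mu_s^{1/2}$ favors equal use of the states, and we use it to impose linear constraints on the transition probabilities. The factor $\prod_e\eta_e^{-1/2}$ favors probabilities near 0 or 1, and this preference becomes decisive when four of them are constrained to agree. Together they make a typical sequence of $\hat m_n$ encode a near-solution of an integer program. A coder with small excess must generate such sequences reasonably often.

*Remark 1:* The bound applies to every coder, Bayesian or not. It persists at arbitrarily long horizons, where (1) is accurate.

### B. A Matching Upper Bound

A *circulation* is a nonnegative function $z$ on the edges whose inflow at each state $s$ equals its outflow $z_s=\sum_xz_{s,x}$. Its mass is $\sum_ez_e$. Let $\mathcal Z$ be the set of circulations of mass one. For any positive edge function, define

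$$F(z)=\sum_e\log z_e-\sum_s\log z_s.$$

Call a positive $z^*\in\mathcal Z$ *central* if

$$\sum_{s,x}z_{s,x}\Big(\frac1{z^*_{s,x}}-\frac1{z^*_s}\Big)\le2d\ell\qquad\text{for all }z\in\mathcal Z.\tag{5}$$

A central circulation is found in polynomial time by approximately maximizing $F$, which is concave (Appendix A). Fix one.

At each state, choose an outgoing edge with the largest $z^*_e$ and call it *major*. The other $d\ell$ edges are *minor*. The cycles formed by major edges are disjoint. For each such cycle $c$, let $u_c$ be the largest $z^*_e$ among the minor edges leaving its states. Put

$$J_c=\max\Big\{1,\Big\lfloor\log_2\frac1{\ell u_c}\Big\rfloor\Big\},\qquad \Phi_n=\frac12\sum_{e\ \mathrm{minor}}\log(nz^*_e)+\sum_c\log J_c.$$

*Theorem 2:* For every machine and every $n\ge64d\ell^2$, there is a Bayes mixture $q_n$ such that

$$\Phi_n-O(\ell)\le\bar r_n\le\bar r_n(q_n)\le\Phi_n+O(\ell).$$

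For fixed $d$, the probabilities $q_n(\cdot|x^t)$ can be computed exactly, by a deterministic algorithm, in time polynomial in $\ell$, $t$, and $\log n$.

*Corollary 1:* For $n\ge64d\ell^2$ and $0<\epsilon<1$, a randomized coder attains excess $\epsilon$ in time $e^{O(\ell)}(n/\epsilon)^{O(1)}$.

The proofs are in Section V. Under Gap-ETH, for binary machines and polynomial horizons $n\ge64\ell^2$, the best excess in polynomial time is therefore $\Theta(\ell)$. The time needed for bounded excess is $e^{\Theta(\ell)}$.

*Example 1:* Let $d=1$, $L=\{0,\dots,\ell-1\}$, $\tau(s,1)=0$, and $\tau(s,0)=\min\{s+1,\ell-1\}$. Every $z\in\mathcal Z$ satisfies $\sum_s(s+1)z_{s,1}\le1$, so $\prod_sz_{s,1}\le1/(\ell^\ell\ell!)$. There are at most two major cycles. Hence

$$\bar r_n(q_n)\le\frac\ell2\log\frac n{\ell^2}+O(\ell).$$

On repetitions of $0^{\ell-1}1$, the KT code has regret $(\ell/2)\log(n/\ell)+O(\ell)$. Its excess is thus at least $(\ell/2)\log\ell-O(\ell)$.

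### C. Jeffreys Prediction for Markov Chains

The machines behind Theorem 1 are specially constructed. In the next theorem the model is the full binary Markov model, and only the data are constructed.

*Theorem 3:* Fix $0<\epsilon<1/2$. Given $k$, an initial context, and a binary sequence $x^n$ with $2^k\le n^\epsilon$, it is NP-hard to distinguish

$$m_J(0|x^n)\le n^{-1+\epsilon}\qquad\text{from}\qquad m_J(0|x^n)\ge n^{-\epsilon},$$

where $m_J$ is the Jeffreys mixture of order $k$.

The proof is in Section VI. In the sequences used there, the current context has occurred many times and has always been followed by 0. The Jeffreys mixture nevertheless predicts 1 almost with certainty if a formula encoded in the data is satisfiable.

*Remark 2:* Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time Monte Carlo method evaluates these probabilities within a constant factor on all inputs. This is consistent with the approximation formula of [24, Theorem 2], which concerns a fixed order and estimates in a compact interior set.

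*Corollary 2:* For each order $k$ and initial context, let $(q_n)$ be any codes for the binary Markov model with $\Delta_n(q_n)\to0$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the map $(s_0,x^t)\mapsto q_n(0|x^t)$ cannot be computed within a factor of two by circuits whose size is bounded, for all $n$, by one polynomial in $2^k+t$.

*Proof:* Since $q_n\ge e^{-o(1)}\hat m_n$, the total variation distance between $q_n$ and $\hat m_n$ tends to zero. By [24, Theorem 1 and Section III-B], some code that gives weight $1-o(1)$ to $m_J$ also has vanishing excess. Hence $q_n(0|x^t)\to m_J(0|x^t)$ for fixed $k$ and $t$. The circuit for a sufficiently large $n$ then solves the problem in Theorem 3. ∎

## IV. Proof of Theorem 1

We first translate a formula into an orientation problem, with a gadget similar to those used for graph balancing [5]. We then build a machine in which the solutions carry most of the weight, following the general amplification strategy of [12].

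### A. An Orientation Problem

From a formula, construct an undirected graph $\Gamma$ with *targets* on its vertices and weights on its edges, which we call *links*. The vertices are:

- each clause $C$, with target 18;
- each pair $(C,\alpha)$, where $\alpha$ is one of the seven assignments satisfying $C$, with target 3;
- each variable $v$ and each pair $(v,b)$, $b\in\{0,1\}$, with target 5;
- each triple $(C,v,b)$ with $v$ in $C$, with target 1.

Join $(C,\alpha)$ to $C$ with weight 3, and to the three vertices $(C,v,\alpha_v)$ with weight 1. Join $(v,b)$ to $v$ with weight 5, and to the five vertices $(C,v,1-b)$ with weight 1. The weights and the targets both sum to $54N$. The weights at any vertex sum to at most 21.

In an orientation of $\Gamma$, a vertex is *correct* if the links pointing to it have total weight equal to its target.

*Lemma 1:* If the formula is satisfiable, some orientation makes all vertices correct. From an orientation with $\nu$ incorrect vertices, one can compute an assignment violating at most $5\nu$ clauses.

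*Proof:* Call $(C,\alpha)$ or $(v,b)$ chosen if its link of weight 3 or 5 points to it. A chosen vertex is correct exactly when all its unit links point away from it. An unchosen one is correct exactly when they all point to it. A vertex $C$ or $v$ is correct exactly when one of its neighbors is chosen. Choosing according to a satisfying assignment therefore makes these vertices correct, and it sends exactly one unit to each triple.

Conversely, set $v=1$ if $(v,1)$ is chosen, and $v=0$ otherwise. Suppose that $C$, all $(C,\alpha)$, and all $v$, $(v,b)$, $(C,v,b)$ with $v$ in $C$ are correct. Let $(C,\alpha)$ be the chosen neighbor of $C$. It supplies $(C,v,\alpha_v)$, so $(v,1-\alpha_v)$ is unchosen and $(v,\alpha_v)$ is chosen. Thus $C$ is satisfied. Each vertex enters this argument for at most five clauses. ∎

### B. The Machine and Its Shtar'kov Sum

Let $A=O(N)$ be the number of links. Replace each link of weight $w$ by a path $v_0,\dots,v_4$ of four *segments* of weight $w$, and give the three new vertices target $w$. The weights and targets now both sum to $W=216N$.

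A state is *idle* if both symbols lead to the same state. A *chain* consists of $K$ idle states in series, where $K$ is a large absolute constant.

A *splitter* with $D$ exits and depth $h\ge\log_2D$ is defined recursively. Depth zero is a direct connection. Otherwise, for $D=1$, it is an idle state followed by a splitter with one exit and depth $h-1$. For $D\ge2$, its first state is a *fork*, whose symbols 1 and 0 lead to splitters of depth $h-1$ with $\lceil D/2\rceil$ and $\lfloor D/2\rfloor$ exits. The *nominal frequency* of this fork is $\lceil D/2\rceil/D\in[1/2,2/3]$.

The machine is assembled as follows.

1) The initial state begins a top splitter with $W$ exits and depth $h=\lceil\log_2W\rceil$.
2) Each of its exits begins a chain, called an *inlet*.
3) Each segment $v_{i-1}v_i$ of weight $w$ has one state, its *switch*, entered by $w$ inlets.
4) Each vertex of target $D$ has a splitter with $D$ exits and depth 5. The symbols 0 and 1 of the switch of $v_{i-1}v_i$ lead to the splitters of $v_{i-1}$ and $v_i$.
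5) Each exit of these splitters begins a chain, called an *outlet*, which returns to the initial state.

The states form $P=h+2K+6$ layers, visited cyclically. We call $P$ successive symbols starting from the initial state a *round*. The number of states depends only on $N$ and satisfies $2KW\le\ell\le(2K+8)W$. Let $f=O(N)$ be the number of forks.

Put $T_0=\lceil W^{3/2}\rceil$. To *read an assignment* from a sequence, orient each link toward $v_4$ if its first switch emits a majority of ones during the first $T_0$ rounds, and toward $v_0$ otherwise. Then apply Lemma 1.

*Lemma 2:* There are absolute constants $K$ and $C_0$ with the following property. For $T\ge T_0$, put $u=T/W$ and

$$\Lambda=\frac\ell2\log\frac{\pi u}2-\frac{f+2A}2\log K-C_0N.$$

If the formula is far, then $\log S_{PT}\le\Lambda-N$. If it is satisfiable, then $\log S_{PT}\ge\Lambda$, and with $\hat m_{PT}$-probability at least $1/2$ the assignment read violates fewer than $\gamma N$ clauses.

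*Proof:* The implied constants in this proof do not depend on $K$. Put $\delta=K^{-1/2}$ and $\lambda=\delta\log K$. Since $N$ is large, $u\ge K^2$.

*Part I (representation):* Let $\sigma_j$ be the Bernoulli Shtar'kov sum for length $j$. It satisfies $\sigma_j=\sqrt{\pi j/2}+O(1)$ [22].

A sequence of $T$ rounds is equivalent to the list of strings emitted at the individual states. The strings in one layer determine the lengths of the strings in the next, and there is no other constraint. Let $\mathbb Q$ generate these strings layer by layer, each independently from the Bernoulli normalized maximum likelihood of the required length. Then

$$\hat p=\Big(\frac{\pi u}2\Big)^{\ell/2}\,\Omega\,\mathbb Q,\qquad\Omega=\prod_s\frac{\sigma_{n_s}}{\sqrt{\pi u/2}}.\tag{6}$$

Let $t_s$ be the frequency of ones at $s$. If $I\subseteq[0,1]$ is a closed interval of length $a\ge1/n_s$ at distance $b$ from $\{0,1\}$, then (3) gives

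$$\mathbb Q(t_s\in I\mid\text{earlier layers})\asymp\frac a{\sqrt{a+b}}.\tag{7}$$

The *load* of a chain is $y=n_s/u$ for any of its states. The $2W$ loads sum to $2W$. Hence the chains contribute to $\Omega$ the product of the factors

$$\big[(\sqrt y+O(1/K))\,e^{-(y-1)/2}\big]^K.$$

Since $y-1-\log y\ge\frac14\min\{1,(y-1)^2\}$, each factor is at most a constant times $\exp(-\frac K8\min\{1,(y-1)^2\})$. It is bounded below by a positive constant when $y=1+O(\delta)$.

By concavity, any other layer with $j\le W$ states contributes at most $O(j\log(1+W/j))=O(\sqrt{jW})$ to $\log\Omega$. Layer $i$ of the top splitter has at most $2^i$ states, and there are six further such layers. Therefore

$$\Omega\le\exp\Big(O(N)-\frac K8\sum_{\text{chains}}\min\{1,(y-1)^2\}\Big).\tag{8}$$

*Part II (a satisfiable formula):* Take an orientation with all vertices correct. Require each fork with $D$ exits below it to have frequency within $\delta/D$ of nominal. Require each switch to send at least a fraction $1-\delta$ of its visits in the direction of its link.

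Along a branch of a splitter the numbers $D$ decrease geometrically, so the relative errors sum to $O(\delta)$. Thus all loads are $1+O(\delta)$, all $n_s\ge u/2$, and $\Omega\ge e^{-O(N)}$. By (7), each fork requirement has conditional probability of order $\delta/D$, and each of the $4A$ switch requirements has conditional probability of order $\sqrt\delta$. Also $\sum_{\text{forks}}\log D=O(N)$. This defines $C_0$ such that

$$E_{\mathbb Q}\Omega\ge e^{-C_0N}\delta^{f+2A}.\tag{9}$$

By (6), $\log S_{PT}\ge\Lambda$.

*Part III (bad sequences):* Now let the formula be arbitrary. Call a chain *off* if $|y-1|>\lambda$. A fork is *clean* if none of the chains at its exits is off. A link is *clean* if no inlet of its four switches and no outlet of its three inner vertices is off.

A clean fork has $n_s\ge u/2$ and frequency within $O(\lambda)$ of nominal. By (7), this event has conditional probability $O(\lambda)$.

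On a clean link the four switches have $n_s\ge u/2$. Counting the visits to the inner vertices shows that their frequencies satisfy $|t_i-t_{i+1}|\le3\lambda$. Cover $[0,1]$ by intervals of length $18\lambda$ with spacing $9\lambda$. All four frequencies lie in one of them, so by (7) this event has conditional probability

$$O\Big(\sum_{i\ge1}\big(\sqrt{\lambda/i}\,\big)^4\Big)=O(\lambda^2).$$

Call a clean link *undecided* if $t_1\in[0.01,0.99]$. With this further requirement, the probability is $O(\lambda^{-1}\lambda^4)=O(\lambda^3)$.

Call a sequence *good* if at most $\zeta^2N$ chains are off and at most $\gamma N/30$ links are undecided. Here $\zeta$ is a small constant with $\zeta^2\le\gamma/30$. By (8), sequences with more than $\zeta^2N$ off chains contribute at most

$$\exp\big(O(N)-\zeta^2N(\log K)^2/8\big)\tag{10}$$

to $E_{\mathbb Q}\Omega$.

For the other bad sequences, fix the set of off chains and the set of undecided links. There are $e^{O(N)}$ choices. At most $\zeta^2N$ links are not clean, and the number of forks that are not clean is at most

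$$5\zeta^2N+\sum_{i<h}\min\{2^i,\zeta^2N\}=O(\zeta N).$$

Multiply the conditional probabilities above, layer by layer, and use $\Omega\le e^{O(N)}$. If $\zeta$ is small enough, these sequences contribute at most

$$e^{O(N)}\lambda^{f+2A+\gamma N/60}\le\delta^{f+2A}\exp\Big(O(N\log\log K)-\frac{\gamma N}{120}\log K\Big).\tag{11}$$

Now fix $K$ so large that (10) and (11) sum to at most $e^{-N}$ times the right side of (9). The sum of $\hat p$ over bad sequences is then at most $e^{\Lambda-N}$.

*Part IV (good sequences):* Given a good sequence, orient each clean, decided link according to whether $t_1>1/2$. Orient the remaining links arbitrarily.

Consider a vertex of $\Gamma$ with target $D$, with no off outlet, and with all links clean and decided. Its splitter has $u(D+O(\lambda))$ visits. Hence the weight oriented toward it differs from $D$ by at most $0.21+O(\lambda)<1$, and the vertex is correct. At most $3\zeta^2N+\gamma N/15\le\gamma N/6$ vertices remain. By Lemma 1, the resulting assignment violates fewer than $\gamma N$ clauses.

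A far formula therefore has no good sequence, which proves the first assertion.

For a satisfiable formula, the good sequences have $\hat m_{PT}$-probability at least $1-e^{-N}$. The rounds are exchangeable under $\hat m_{PT}$. Given their multiset, the first $T_0$ are a sample without replacement. At the first switch of a clean, decided link of weight $w$, the expected counts of the majority and minority symbols in this sample are at least $0.8wT_0/W$ and at most $0.02wT_0/W$.

Chernoff bounds apply to such sampling [10], and $T_0/W\ge\sqrt W$. Thus, with probability $1-o(1)$, the first $T_0$ rounds give the same majority on all these links. This proves the last assertion. ∎

### C. Proof of Theorem 1

From here on $K$ is fixed, so $\ell=\Theta(N)$ and $P=O(\log N)$.

*Item 1:* Let $n=\ell^2$ and $T=\lfloor n/P\rfloor\ge T_0$. Then $0\le\bar r_n-\log S_{PT}\le P\log2$. Lemma 2 separates the values of $\bar r_n$ for satisfiable and far formulas by at least $N/2$, around an explicitly computable threshold.

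Next let $n=PT\to\infty$ for a fixed machine. By Stirling's formula and induction on the layers, the frequencies $t_s$ converge under $\mathbb Q$ to independent $\mathrm{Beta}(1/2,1/2)$ variables. Moreover, $n_s/n$ equals $\mu_s$ evaluated at these frequencies. Bounded convergence in (6) gives

$$\frac{S_n}{(n/2\pi)^{\ell/2}}\to\pi^\ell E\prod_s\mu_s^{1/2}=C_J.$$

Since $\Lambda-(\ell/2)\log(n/2\pi)$ does not depend on $T$, the same separation holds for $\log C_J$.

*Item 3:* Generate $T_0$ rounds from the predictions of the coder and read an assignment. This uses at most $\ell^2$ predictions. Apply (2) with $n'=P\lfloor n(\ell)/P\rfloor$. For a satisfiable formula, Lemma 2 shows that the assignment violates fewer than $\gamma N$ clauses with probability at least $e^{-c'\ell}2^{-P}/4$. For a far formula it never does.

Repetition distinguishes the two cases in time $e^{O(c'N)}N^{O(1)}$. For small $c'$, this contradicts Gap-ETH.

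*Item 2:* Take $R$ satisfiable formulas with $N$ clauses each, whose machines have $\ell_0$ states. Connect the machines in a ring, with the outlets of each leading to the initial state of the next. With $R=\ell_0^{\lceil1/\epsilon\rceil}$, the ring has $\ell=R\ell_0$ states and $\ell^{1-\epsilon}\le R$.

Let $T=\lfloor n(\ell)/(RP)\rfloor\ge T_0$. The normalized maximum likelihood for $T$ tours of the ring is the product of those of the $R$ machines. Let $\nu$ be its marginal on the first $T_0$ tours, which contain at most $\ell^2$ symbols. For a seed on which the excess bound holds, (2) bounds the relative entropy by

$$D(\nu\|q)\le R(1+P).$$

Let $\nu_i$ draw the symbols of machine $i$ from the conditionals of $q$, and all other symbols from the conditionals of $\nu$. The chain rule gives $\sum_iD(\nu\|\nu_i)=D(\nu\|q)$. Hence $D(\nu\|\nu_i)\le1+P$ for some $i$.

Let $G_i$ be the event that the assignment read from machine $i$ violates fewer than $\gamma N$ clauses. Since $\nu(G_i)\ge1/2$, data processing gives

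$$\tfrac12\log\frac1{\nu_i(G_i)}-\log2\le1+P.$$

Thus $\nu_i(G_i)$ is at least inverse polynomial in $N$. Because $\nu$ is a product, the symbols of the other machines under $\nu_i$ can be drawn in advance, without knowledge of the $i$th formula.

Let $Y$ be any nonempty set of satisfiable formulas with $N$ clauses. Draw the $R$ formulas independently and uniformly from $Y$, and draw $i$ uniformly. The overall success probability is still inverse polynomial. By averaging, we can fix $i$, the other formulas, their symbols, and all random bits. This gives a polynomial-size circuit that finds an assignment violating fewer than $\gamma N$ clauses for an inverse polynomial fraction of $Y$.

Remove those formulas from $Y$ and repeat, as in Adleman's argument [1]. There are $e^{O(N\log N)}$ formulas, so polynomially many circuits cover all the satisfiable ones. Checking their outputs separates satisfiable formulas from far ones. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

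## V. Proof of Theorem 2

A minor edge has $z^*_e\le z^*_s/2$, and every term in (5) is nonnegative. Therefore

$$\sum_{e\ \mathrm{minor}}\frac{z_e}{z^*_e}\le4d\ell\quad(z\in\mathcal Z),\qquad z^*_e\ge\frac1{4d\ell^2}\quad\text{for all }e.\tag{12}$$

For the second inequality, take $z$ uniform on a simple cycle through a minor edge. Major edges carry at least as much as the minor edges at their state.

### A. The Mixture

The prior first draws a *scale* $b_e\in\{0,\dots,B\}$ for every edge, where $B=\lfloor\log_2(n+1)\rfloor$. To draw a scale with *center* $a$ means to give $b$ probability proportional to $(1+|b-a|)^{-2}$. The normalizing sum is at most 3.

For each major cycle $c$, fix a minor edge $e_c$ attaining $u_c$. Call the major edge leaving the same state the *cut edge* of $c$. The centers are as follows.

1) A minor edge has center $a_e=\lfloor\log_2(nz^*_e)\rfloor$.
2) The cut edge of $c$ has center $a_{e_c}+j_c$, with $j_c$ uniform on $\{0,\dots,J_c-1\}$.
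3) Any other major edge, leaving $s$ say, has as its center the maximum of $b_{e'}$ over major edges $e'$ entering $s$ and of $a_{e'}$ over minor edges $e'$ entering $s$.

The cut edges make this definition acyclic. Denote the law of the scales by $\Pi$.

Given the scales, the states are independent. At state $s$, list the symbols as $x_1,\dots,x_{d+1}$ by a fixed rule that puts one of largest scale last. For $i\le d$, set

$$\eta_{x_i|s}=\theta_i\prod_{j<i}(1-\theta_j),\qquad\theta_i\sim\mathrm{Beta}(1,\alpha_i),\qquad\alpha_i=2^{\,b_{s,x_{d+1}}-b_{s,x_i}},$$

with independent $\theta_i$. Let $q_n$ be the resulting mixture.

Given the scales, $q_n(x^t)$ is a product over the states of rational Beta integrals. The scales of the minor edges leaving $s$ affect only the factor of $s$. Summing them out leaves a function of the major scale at $s$.

In rule 3, regard the major edges entering $s$ as children of the major edge leaving $s$. This makes the major edges a forest. For a major edge $e$, let $\phi_e(b)$ be the expectation, restricted to $b_e=b$, of the product of the state factors in its subtree. The weight of the event that all children have scale at most $a$ is

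$$\prod_{e'\text{ child of }e}\ \sum_{b\le a}\phi_{e'}(b).$$

Differencing in $a$ gives the weights of the possible centers, and hence $\phi_e$. Finally, $q_n(x^t)$ is the product of $\sum_b\phi_e(b)$ over the roots. The number of operations and the lengths of all numbers are polynomial in $\ell$, $t$, and $B$.

### B. Upper Bound

Fix $x^n$. Put $\tilde n_e=n_e+1$, $\tilde n_s=\sum_x\tilde n_{s,x}$, and $\beta_e=\lfloor\log_2\tilde n_e\rfloor$. Define

$$D_e=\begin{cases}|\log(\tilde n_e/(nz^*_e))|,&e\text{ minor},\\ \log(\tilde n_s/\tilde n_e),&e\text{ major, leaving }s,\end{cases}\qquad D=\sum_eD_e.$$

Close the walk of $x^n$ by a shortest path, and add a simple cycle through every edge. This gives a circulation that dominates $\tilde n$ and has mass at most $2n$. By (12), $\sum_{\mathrm{minor}}\tilde n_e/(nz^*_e)\le8d\ell$. Using $\log y\le2y-|\log y|$, we obtain

$$F(\tilde n)\le\sum_{e\ \mathrm{minor}}\log(nz^*_e)-D+16d\ell.\tag{13}$$

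We first bound the regret given $b=\beta$. Consider one variable $\theta$ at state $s$, with parameter $\alpha$. Let $i$ be the count of its symbol and $j$ the total count of the later symbols. Then $j+1\asymp\tilde n_s$ and $\alpha\asymp(j+1)/(i+1)$. Since $\alpha$ is a positive integer, Jensen's inequality under $\mathrm{Beta}(i+1,j+1)$ gives

$$\int_0^1\theta^i(1-\theta)^j\,\alpha(1-\theta)^{\alpha-1}d\theta\ge\frac{\alpha\,i!\,j!}{(i+j+1)!}\Big(\frac{j+1}{i+j+2}\Big)^{\alpha-1}.$$

The last power is bounded below by a positive constant. By (3), the right side is at least a constant times $(i+1)^{-1/2}\max_\theta\theta^i(1-\theta)^j$. Multiplying over all symbols and states yields

$$\log\frac{\hat p(x^n)}{q_n(x^n)}\le\frac12F(\tilde n)+\log\frac1{\Pi(\beta)}+O(\ell).\tag{14}$$

Next let $\xi_e$ be the distance from $\beta_e$ to its center when $b=\beta$, with the best choice of each $j_c$. For a minor edge, $\xi_e=O(1+D_e)$.

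For the cut edge $e$ of $c$, leaving $s$, we have $\beta_e\ge a_{e_c}-O(1+D_e+D_{e_c})$. We also have $a_{e_c}+J_c\ge\log_2(n/\ell)-2$. Hence

$$\xi_e=O(1+D_e+D_{e_c}+\ell\tilde n_s/n).$$

For any other major edge $e$, leaving $s$, let $k_s$ edges enter $s$. Their counts sum to within one of $n_s$. The largest $\tilde n_{e'}$ among them therefore lies between $\tilde n_s/(k_s+d+1)$ and $\tilde n_s$. Hence

$$\xi_e=O\Big(k_s+D_e+\sum_{e'\text{ minor, entering }s}D_{e'}\Big).$$

Summing gives $\sum_e\xi_e=O(D+\ell)$. For each fixed $a>0$, the function $2\log(1+\xi)-a\xi$ is bounded above. Taking $a$ small, we get

$$\log\frac1{\Pi(\beta)}\le\sum_c\log J_c+\sum_e\log\big(3(1+\xi_e)^2\big)\le\sum_c\log J_c+\frac D2+O(\ell).$$

Together with (13) and (14), this proves $\bar r_n(q_n)\le\Phi_n+O(\ell)$.

### C. Lower Bound

Let $f$ be a positive integer circulation. Let $t(f)$ be the determinant of its Laplacian with the row and column of $s_0$ deleted. By Whittle's formula [26], the number of sequences from $s_0$ with edge counts $f$ is

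$$f_{s_0}\,t(f)\,\frac{\prod_s(f_s-1)!}{\prod_ef_e!}.$$

Using (3) and $nS_n\ge S_1+\dots+S_n$, we obtain

$$S_n\ge e^{-O(\ell)}\sum_f\frac{f_{s_0}}n\,e^{F(f)/2}\,\frac{t(f)}{\prod_ef_e},\tag{15}$$

where $f$ ranges over the positive integer circulations of mass at most $n$.

Choose $j_c\in\{0,\dots,J_c-1\}$ for every major cycle. When $J_c>1$, add a possibly negative constant to $z^*$ along $c$, so that the least value on $c$ becomes $2^{j_c}u_c\le1/\ell$. The resulting circulation $z$ has mass at most 2. Its minor coordinates are unchanged, and each major edge is still largest at its state.

By (12), $nz_e/8\ge2$. By the integrality of network flows, there is an integer circulation $g$ with $|g_e-nz_e/8|<1$. Let $\mathcal B(g)$ be the set of integer circulations $f$ with $|f_e-g_e|\le g_e/2$ for all $e$. Its members satisfy

$$nz_e/32\le f_e\le9nz_e/32.\tag{16}$$

Thus they have mass at most $n$, and

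$$\frac{f_{s_0}}n\ge\frac1{128d\ell^2},\qquad F(f)\ge\sum_{e\ \mathrm{minor}}\log(nz^*_e)-O(\ell).$$

Lemma 5 in Appendix B gives $\sum_{f\in\mathcal B(g)}t(f)/\prod_ef_e\ge e^{-O(\ell)}$. By (16), a given $f$ is compatible with at most four values of each $j_c$. Summing over the $\prod_cJ_c$ choices in (15) proves $\bar r_n\ge\Phi_n-O(\ell)$. ∎

### D. Proof of Corollary 1

By Theorem 2, we can compute a rational $a$ with $a\le\epsilon S_n$ and $\hat p/q_n\le e^{O(\ell)}a/\epsilon$. Put $w=a+\hat p/q_n$. The distribution $q'$ proportional to $wq_n$ satisfies $q'\ge\hat m_n/(1+\epsilon)$, and

$$q'(x|x^t)\propto q_n(x|x^t)\,E_{q_n}[w\mid x^tx].$$

The values of $w$ differ by a factor at most $e^{O(\ell)}/\epsilon$. By Hoeffding's inequality, $e^{O(\ell)}n^3/\epsilon^4$ samples from $q_n$ estimate each expectation with relative error $\epsilon/n$, except with probability $(d+1)^{-n}/4$.

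Use the same seed at all prefixes. By the union bound, all the estimates are accurate with probability at least $1/2$. The resulting code then has excess $O(\epsilon)$, and rescaling $\epsilon$ finishes the proof. ∎

## VI. Proof of Theorem 3

The sequence will visit most contexts very often and leave a chosen set almost unvisited. The factor $\prod_s\mu_s^{1/2}$ rewards the posterior for turning part of this set into a trap, while observed exits penalize it. Finding the best trap will amount to finding a vertex cover.

### A. The Sequence

From a formula, form the usual graph on its $3N$ literal occurrences. Two occurrences are linked if they share a clause or contradict each other. The number of links $E$ lies between $3N$ and $9N$. The independence number equals the largest number of simultaneously satisfiable clauses.

Let $\mathrm{cov}(I)$ count the links meeting a vertex set $I$, and put

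$$\omega=\max_I\,(\mathrm{cov}(I)-|I|),\qquad\theta=E-2N-\lceil\gamma N/2\rceil.$$

Adding an endpoint of an uncovered link never lowers the objective, so a minimum vertex cover attains $\omega$. Consequently,

$$\omega-\theta\ge\gamma N/3\ \text{ if the formula is satisfiable},\qquad\omega-\theta\le-\gamma N/3\ \text{ if it is far}.\tag{17}$$

Let $r=\lceil\log_2(4(1+3N+3E))\rceil$. A *block* with name $v\in\{0,1\}^r$ and content $y\in\{0,1\}^r$ is the word

$$11\ 0v_1\,0y_1\ \cdots\ 0v_r\,0y_r\ 0.$$

A *segment* consists of four blocks, and has length $k=16r+12$. This $k$ is the order of the model. Put $\ell=2^k=\Theta(N^{16})$ and $\kappa=2^{4r-1}=\Theta(N^4)$.

Take a segment $Z$, a segment $V_i$ for each vertex $i$, and segments $P_j,Y_j,Q_j$ for each link $j$. Give all their blocks distinct names. The $4r$ content bits of $Y_j$ are free, and all other content bits are zero. A *tour* is a word

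$$Z\,V_i\,P_j\,Y_j\,Q_j,\qquad i\text{ an endpoint of }j,$$

with any values of the free bits. A word is *legal* if it occurs in a concatenation of tours.

In such a concatenation, 11 marks exactly the starts of the blocks, and 111 never occurs. A word of length $k-4$ is at least three blocks long. It follows that a two-sided sequence whose subwords of length $k-4$ are all legal is itself a concatenation of tours.

Let $U_0$ be the set of legal contexts. Each contains a whole block, which fixes its position in a tour. Let $H$ be the set of contexts on closed walks through $1^k$ that avoid $U_0$, and let $U=L\setminus H\supseteq U_0$.

Call $s\in U_0$ *branching* if both its successors lie in $U_0$. Otherwise it has one *exit* edge, whose probability we denote by $\lambda_s$. Let $U_j\subset U_0$ consist of the contexts overlapping $Y_j$.

*Lemma 3:*

1) A walk in $U$ visits each state of $U\setminus U_0$ at most once. Its visits to $U_0$ are consecutive and spell a legal word.
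2) Each $U_j$ contains exactly $2\kappa-1$ branching states. Only $O(Nk)$ states of $U_0$ lie outside the sets $U_j$, and $|U|=O(\kappa N)$.

*Proof:* If $s\in U$, the closed walk spelling $1^ks1^k$ meets $U_0$. Since 111 is illegal, it does so within two positions of $s$. Hence the central $k-4$ symbols of $s$ are legal. This gives $|U|\le16|U_0|$. It also shows that every closed walk in $U$ spells a concatenation of tours, and so lies in $U_0$. Since $U_0$ is strongly connected, every walk in $U$ between two states of $U_0$ extends to a closed walk in $U$. This proves item 1.

A state of $U_j$ is therefore branching exactly when its next bit is free. Before the $a$th free bit, the context contains the preceding $a-1$ free bits. This gives $\sum_{a=1}^{4r}2^{a-1}=2\kappa-1$ states. A similar geometric sum gives $|U_j|=O(\kappa)$. Every other legal context lies in one of the $O(N)$ words $ZV_i$, $V_iP_j$, $Q_jZ$. ∎

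The set $H$ is strongly connected. For each edge within $H$, take a simple cycle in $H$ through it, and let $h$ be the sum of these cycles. Its mass $|h|$ is at most $2\ell^2$.

Let $g$ consist of $\kappa\theta$ copies of the closed walk spelling $1^kZ01^k$ and, for each $i$, $\kappa$ copies of the one spelling $1^kV_i01^k$. Its mass is $O(\kappa Nk)\le\ell$. Each of these walks meets $U_0$ only at $Z$ or $V_i$, because its other contexts contain either 111 or a whole block followed by 0.

Put $M=\ell^A$, where $A\ge21$ is a constant integer. Let $x^n$ be an Euler circuit of $Mh+g$ starting from the context $Z$. It is constructed in polynomial time, it ends in $Z$, and $M\le n\le M\ell^3$. The only nonzero counts in $U_0$ are

$$n_{0|Z}=\kappa\theta,\qquad n_{0|V_i}=\kappa,$$

and these are counts of exit edges.

### B. Bounds on the Posterior

Let $\mathbb P$ be the product of the laws $\eta_{0|s}\sim\mathrm{Beta}(n_{0|s}+\frac12,n_{1|s}+\frac12)$, with expectation $\mathbb E$. By (4),

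$$m_J(0|x^n)=\frac{\mathbb E[\lambda_Z\Omega]}{\mathbb E\,\Omega},\qquad\Omega=\prod_s\mu_s^{1/2}\le1.\tag{18}$$

Let $G$ be the event that every edge $e$ leaving a state $s\in H$ satisfies $|\eta_e-h_e/h_s|\le M^{-1/3}$, and also $\eta_e\le\ell^3/M$ if $e$ enters $U$. Put $\pi_s=h_s/|h|\ge1/(2\ell^2)$. Appendix C shows that

$$\mathbb P(G^c)\le e^{-\ell^2},\qquad\Big|\frac{\mu_s}{\mu(H)\pi_s}-1\Big|\le\frac1\ell\quad\text{on }G,\ s\in H.\tag{19}$$

Define $\Omega_0=M^{-|U|/2}\prod_{s\in H}\pi_s^{1/2}$.

*Lemma 4:* For $0<t\le1$,

$$\mathbb E[\Omega;\,G,\ t/2<\lambda_Z\le t]\le\Omega_0\,\ell^{O(\kappa N)}\,t^{-\kappa(\omega-\theta)}.\tag{20}$$

Moreover,

$$\mathbb E\,\Omega\ge\Omega_0\,\ell^{-O(\kappa N)}\max\{1,M^{\kappa(\omega-\theta)}\}.\tag{21}$$

The implied constants do not depend on $A$, provided that $N$ is large in terms of $A$.

*Proof:* On $G$, the stationary rate of entries into $U$ is at most $\iota=\ell^3/M$. Apply Lemma 3 to each sojourn in $U$. A sojourn exits $U_0$ at most once. Between two visits to the same state it passes $Z$, and if that state lies in $U_j$ it also passes $V_i$ for an endpoint $i$ of $j$. Hence

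$$\begin{aligned}\mu_s&\le\iota&&(s\in U\setminus U_0),\\ \mu_s\lambda_s&\le\iota&&(s\in U_0\text{ not branching}),\\ \mu_s&\le\mu_Z+\iota&&(s\in U_0),\\ \mu_s&\le\mu_{V_i}+\mu_{V_{i'}}+\iota&&(s\in U_j,\ j=\{i,i'\}).\end{aligned}\tag{22}$$

*Part I (upper bound):* For $s\in U_0$, put $a_s=\lfloor\log_2\max\{1,\mu_s/\iota\}\rfloor$. On the event in (20), the inequalities (22) imply

$$\lambda_s\le2^{-a_s},\qquad2^{a_Z}\le2/t,\qquad a_s\le a_Z+1,$$

and $a_s\le\max\{a_{V_i},a_{V_{i'}}\}+2$ for $s\in U_j$. There are at most $\ell^{|U_0|}$ possible patterns $(a_s)$. Fix one. By (19) and (22),

$$\Omega\le\Omega_0\,\ell^{O(\kappa N)}\prod_{s\in U_0}2^{a_s/2}.$$

The exit probabilities are independent, with laws $\mathrm{Beta}(n_s+\frac12,\frac12)$. Rescaling the Beta integral shows that $\mathbb P(\lambda_s\le y)\le y^{n_s+1/2}$ for $y\le1$. Apply this with $y=2^{-a_s}$, and with $y=\min\{t,2^{-a_Z}\}$ at $Z$. The factors $2^{a_s/2}$ cancel at all states that are not branching. The pattern thus contributes at most $\Omega_0\ell^{O(\kappa N)}t^{\kappa\theta}2^\Xi$, where

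$$\begin{aligned}\Xi&=\frac12\sum_{s\text{ branching}}a_s-\kappa\sum_ia_{V_i}\\&\le\kappa\Big(\sum_{j=\{i,i'\}}\max\{a_{V_i},a_{V_{i'}}\}-\sum_ia_{V_i}\Big)+O(\kappa N).\end{aligned}$$

Here we used Lemma 3 and $Nk\log M\le\kappa N$. With $I_m=\{i:a_{V_i}\ge m\}$, the expression in parentheses is

$$\sum_{m=1}^{a_Z+1}\big(\mathrm{cov}(I_m)-|I_m|\big)\le(a_Z+1)\,\omega.$$

Since $2^{a_Z}\le2/t$, this proves (20).

*Part II (lower bound):* Let $I$ be a minimum vertex cover. Let $S$ be either the empty set or the set of contexts occurring in concatenations of tours with $i\in I$. In the second case, $S$ contains $Z$ and every $U_j$, and any two of its states are joined within $S$ in at most $10k$ steps.

Consider the event that $G$ holds and

- every edge from $H$ to $U$ has probability at least $1/(M\ell^3)$;
- every edge from $S$ to its complement has probability in $[\ell^6/M,\,2\ell^6/M]$;
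- at all other states of $U$, both probabilities lie in $[1/3,2/3]$.

The first requirement concerns at most $2|U|$ states. Each meets it with probability at least $1/2$, because its count is at most $3M\ell^2$. At a state $s$, the second and third requirements have probabilities at least constant multiples of $M^{-n_s-1/2}$ and $3^{-n_s}$, respectively. The counts in $U$ sum to $O(\kappa Nk)$.

For $S=\emptyset$, the event therefore has probability at least $\ell^{-O(\kappa N)}$. Otherwise, at least $(2\kappa-1)E$ states of $S$ have both successors in $S$, and the probability is at least

$$\ell^{-O(\kappa N)}M^{-(|S|-(2\kappa-1)E)/2-\kappa|I|-\kappa\theta}\ge\ell^{-O(\kappa N)}M^{-|S|/2+\kappa(\omega-\theta)}.\tag{23}$$

On the event, $\lambda_Z\ge\ell^6/M$. By (22), $\mu_Z\le\ell^{-3}$ and $\mu(H)\ge1-1/\ell$. Every edge from $H$ to $U$ then carries stationary flow at least $\ell^{-O(1)}/M$.

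Every context is reached from $1^k$ in at most $k$ steps, and $3^{-k}\ge\ell^{-2}$. If $S\ne\emptyset$, the flow into $S$ is thus at least $\ell^{-O(1)}/M$. It equals the flow out of $S$, which is at most $2\ell^6\mu(S)/M$. Hence $\mu(S)\ge\ell^{-O(1)}$. The short paths within $S$ then give $\mu_s\ge\ell^{-O(1)}$ for every $s\in S$.

For $s\in U\setminus S$, follow a path of at most $k$ steps from $1^k$ to $s$, starting at its last state in $H\cup S$. This gives $\mu_s\ge\ell^{-O(1)}/M$. With (19), we conclude that

$$\Omega\ge\Omega_0\,\ell^{-O(\kappa N)}M^{|S|/2}$$

on the event. The two choices of $S$, together with (23), prove (21). ∎

### C. Proof of Theorem 3

By (21), $\mathbb E\,\Omega\ge M^{-O(\ell)}$. By (19), the Jeffreys posterior probability of $G^c$ is therefore at most $e^{-\ell^2/2}$.

If the formula is satisfiable, sum (20) over dyadic intervals covering $\lambda_Z>M^{-1+\epsilon/3}$. If it is far, sum over dyadic intervals covering $\lambda_Z\le M^{-\epsilon/3}$. By (17) and (21), in either case the covered event has posterior probability at most

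$$\ell^{O(\kappa N)}M^{-\epsilon\gamma\kappa N/9}+e^{-\ell^2/2}.$$

Choose $A\ge9/\epsilon$ so large that this is at most $1/M$. Then (18) gives

$$m_J(0|x^n)\le2M^{-1+\epsilon/3}\le n^{-1+\epsilon}$$

for a satisfiable formula, and

$$m_J(0|x^n)\ge\tfrac12M^{-\epsilon/3}\ge n^{-\epsilon}$$

for a far one. Here we used $M\le n\le M^{1+\epsilon/3}$. Finally, $2^k=M^{1/A}\le n^\epsilon$. ∎

## VII. Concluding Remark

For finite-state sources, the minimax regret can be both evaluated and attained efficiently up to a constant per state, and under the stated assumptions this order cannot be improved. For the full Markov model, the Jeffreys predictions are intractable, and they are the limit of every asymptotically minimax strategy.

Two questions remain open. We do not know whether the linear lower bound holds for context tree models. Nor do we know whether the full Markov model admits bounded excess in time polynomial in $n$ and $\ell$, since such a coder may depart from the Jeffreys mixture on rare sequences like those of Theorem 3.

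## Appendix A: Computation of a Central Circulation

By the Cauchy–Schwarz inequality, $(\sum_xv_{s,x})^2\le z_s^2\sum_xv_{s,x}^2/z_{s,x}^2$ for every vector $v$. Hence $F$ is concave. It tends to $-\infty$ when a coordinate tends to zero, so it has a positive maximizer on $\mathcal Z$.

The left side of (5) is $\langle\nabla F(z^*),z\rangle$, and $\langle\nabla F(z^*),z^*\rangle=d\ell$. A maximizer thus satisfies (5) with $d\ell$ in place of $2d\ell$. As in (12), its coordinates are at least $1/(2d\ell^2)$.

Put $b=16d^2\ell^4$. The ellipsoid method [8] finds in polynomial time a rational $z^*\in\mathcal Z$, with coordinates at least $1/(2d\ell^2)$, whose value is within $1/(4b)$ of the maximum. For $z\in\mathcal Z$ and $0\le t\le1/2$, Taylor's theorem gives

$$\frac1{4b}\ge F(z^*+t(z-z^*))-F(z^*)\ge t\langle\nabla F(z^*),z-z^*\rangle-bt^2.$$

Taking $t=1/(2b)$ yields $\langle\nabla F(z^*),z\rangle\le d\ell+1$. Thus $z^*$ is central.

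## Appendix B: Lemma for Integer Circulations

*Lemma 5:* For every positive integer circulation $g$,

$$\sum_{f\in\mathcal B(g)}\frac{t(f)}{\prod_ef_e}\ge e^{-O(\ell)}.$$

*Proof:* Let $w$ be the maximum of $\prod_{e\in T}g_e$ over spanning trees $T$, with directions ignored.

There are at least $\prod_e(g_e/2)$ integer edge functions $v$ with $0\le v_e\le\lfloor g_e/2\rfloor$. Classify them by their net outflow at each state. If the edges strictly between their bounds contain an undirected cycle, we can push flow around it until some edge reaches a bound. Each class therefore has a member whose edges strictly between their bounds form a forest. Since all $g_e\ge1$, there are at most $3^{(d+1)\ell}w$ classes.

Take a largest class and a member $v^0$ of it. For each $v$ in this class, $g+v-v^0\in\mathcal B(g)$. Hence

$$|\mathcal B(g)|\ge e^{-O(\ell)}\,\frac{\prod_eg_e}w.$$

For $f\in\mathcal B(g)$, write the reduced Laplacian as $X+Y$, with $X$ symmetric and $Y$ antisymmetric. Since $f$ is a circulation, $X$ is the reduced Laplacian of the undirected graph with weights $f_e/2$. In particular, $X$ is positive definite.

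The nonzero eigenvalues of $X^{-1/2}YX^{-1/2}$ are purely imaginary and come in conjugate pairs, so $\det(X+Y)\ge\det X$. By the matrix tree theorem,

$$t(f)\ge\sum_T\prod_{e\in T}\frac{f_e}2\ge4^{-\ell}w.$$

Combining the two bounds with $f_e\le3g_e/2$ proves the lemma. ∎

## Appendix C: Stationary Probabilities of the Frequent Contexts

We prove (19). A state $s\in H$ has $n_s\ge M$, and the mean of $\eta_e$ differs from $h_e/h_s$ by at most $(\ell+1)/M$. An edge from $H$ to $U$ has count at most $\ell$.

Write each Beta variable in terms of two independent Gamma variables and apply Chernoff bounds. For a given edge, the two requirements of $G$ then fail with probabilities at most $e^{-cM^{1/3}}$ and $e^{-c\ell^3}$, for an absolute $c>0$. The union bound gives $\mathbb P(G^c)\le e^{-\ell^2}$.

For the second claim we use a perturbation argument based on mean hitting times, as in [3]. Let $R$ be the transition matrix on $H$ with probabilities $h_e/h_s$. Its stationary law is $\pi$. Let $R'$ be the transition matrix of the source observed only while it is in $H$. Its stationary law is $\pi'=\mu/\mu(H)$. On $G$, corresponding rows of $R$ and $R'$ differ by at most $2M^{-1/3}$ in the 1-norm.

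Under $R$, every edge has mean return time $|h|/h_e\le|h|$. The mean time from the head of an edge to its tail is thus at most $|h|$. By strong connectivity, all mean hitting times are at most $\ell|h|\le2\ell^3$.

Fix $s\in H$, and let $v$ be the vector of mean hitting times of $s$. Then $v-Rv=\mathbf 1-\mathbf 1_{\{s\}}/\pi_s$. Multiplying by $\pi'$ gives

$$\Big|1-\frac{\pi'_s}{\pi_s}\Big|=|\pi'(R'-R)v|\le4\ell^3M^{-1/3}\le\frac1\ell,$$

as required.
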